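# Tight Error Floors of Periodically Synchronized SGD under Gradient Aggregation Errors on Polyak–Łojasiewicz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When each worker receives its own corrupted copy of the averaged gradient, the model replicas drift apart. `PAFT` (Tang et al., 2026) removes the drift by averaging the replicas every $H$ steps, and is proved to converge on strongly convex losses. We determine how far this guarantee extends to $L$-smooth losses with the $\mu$-Polyak–Łojasiewicz (PL) property. Consider plain SGD with step size $\eta\le 1/L$, $M\ge2$ workers, $H\ge 2$, and isotropic Gaussian errors whose variance $\sigma^2$ is at least that of the gradient sampling. Let $\tau=\eta LH$, and let $\kappa=L/\mu$ exceed an absolute constant. The worst-case error floor over all dimensions is then

$$\Theta\big(\eta\sigma^2\,(\kappa/M+\kappa\min\{\tau,\sqrt\tau\}+\tau)\big).$$

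For $1\le\tau\le\kappa^2$ it grows as $\sqrt H$, whereas the usual divergence analysis gives a bound linear in $H$. The lower bound comes from a landscape on which drift and synchronization together carry the model uphill. For $1\ll\tau\ll\kappa^2$, there is a high-dimensional PL loss on which `PAFT` climbs from the minimizer to this floor. On the same loss, the averaged model settles at $O(\eta\sigma^2/M)$ if the workers synchronize always or never.

## 1. Introduction

Data parallel training relies on all workers applying the same update. Silent faults in gradient aggregation (GA) break this property. Tang et al. (2026) model such faults as independent Gaussian errors in the workers' copies of the averaged gradient, and observe that the replicas then separate like random walks. Their system `PAFT` resets the divergence by averaging the parameters, either periodically (`PAFT-Sync`) or at adaptively chosen times (`PAFT-Dyn`).

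In their convex analysis, divergence costs order $L\eta^2\sigma^2H$ in the loss. The networks they train are not convex. A standard relaxation of strong convexity is the PL inequality (Karimi et al., 2016), under which every stationary point is still a global minimizer. The usual argument in that setting treats divergence as a bias in the gradient (Haddadpour et al., 2019; Ajalloeian & Stich, 2020). It multiplies the convex cost by $\kappa$ and keeps it linear in $H$. This raises the following question.

*Without convexity, how much protection against GA errors does a given number of synchronizations provide?*

In this work, we answer it up to constant factors for plain SGD with isotropic Gaussian errors and step sizes at most $1/L$. In the worst case, every step adds order $L\eta^2\sigma^2$ to the loss, however many workers there are. Only the steps taken shortly after a synchronization are sure to remove loss. Our contributions are as follows:

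- We prove upper and lower bounds of this form for losses whose gradient norm is everywhere at least $G\gtrsim\sigma\sqrt{L\max_t\eta_t}$. They hold for every deterministic step-size sequence and differ only in constants. The upper bound is for deterministic schedules. The lower bound uses one function for all schedules, including `PAFT-Dyn` (Section 3).

- We determine the dimension-free error floor of `PAFT-Sync` on PL losses for all $H,M\ge2$, when $\kappa$ exceeds a constant and sampling noise is no larger than the GA errors. It improves on the usual bound by a factor of order $\min\{\sqrt\tau,\kappa\}$ when $\tau\ge1$, and it cannot be improved further (Section 4.1).

- For $1\ll\tau\ll\kappa^2$, we construct a PL loss on which period $H$ leaves the averaged model worse than no synchronization does, by a factor $\Omega(\kappa M\sqrt\tau)$. The dimension need only grow logarithmically with the training horizon (Section 4.2).

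## 2. Preliminaries

The objective $F:\mathbb R^d\to\mathbb R$ is always $L$-smooth, meaning that $\nabla F$ is $L$-Lipschitz. It is $\mu$-PL if $\|\nabla F\|^2\ge2\mu(F-F^*)$, where $F^*=\min F$. We write $\kappa=L/\mu$. The letters $c$ and $C$ denote positive absolute constants.

**Training with Inconsistent Gradients.** There are $M\ge2$ workers, all starting from $\theta_0$. The step sizes are deterministic, with $0<\eta_t\le\bar\eta\le1/L$. At step $t=0,\dots,T-1$, worker $m$ computes an unbiased estimate $g_t^m$ of $\nabla F(\theta_t^m)$. Given the past, these estimates are independent and have variance at most $\sigma_g^2$. A bar over a vector denotes the average over workers. The update is

$$\theta^m_{t+1/2}=\theta^m_t-\eta_t(\bar g_t+\epsilon^m_t),\qquad \epsilon_t^m\sim\mathcal N(0,\sigma^2I_d/d),\tag{1}$$

with fresh independent errors $\epsilon_t^m$. Thus $\mathbb E\|\epsilon_t^m\|^2=\sigma^2$, as in the analysis of Tang et al. If $t+1$ is a synchronization time, then $\theta^m_{t+1}=\bar\theta_{t+1/2}$. Otherwise $\theta^m_{t+1}=\theta^m_{t+1/2}$.

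We put $\tilde\sigma^2=\sigma^2+\sigma_g^2/M$ and $\sigma_0^2=(1-1/M)\sigma^2$. For a constant step size $\eta=\bar\eta$ and a period $H$, we put $\tau=\eta LH$. All our lower bounds use exact gradients.

**Model Divergence.** Let $t^-$ be the last synchronization time that is at most $t$, or $0$ if there is none. From (1),

$$\bar\theta_{t+1}=\bar\theta_t-\eta_t(\bar g_t+\bar\epsilon_t),\qquad \xi_t^m:=\theta_t^m-\bar\theta_t=-\sum_{i=t^-}^{t-1}\eta_i(\epsilon_i^m-\bar\epsilon_i).\tag{2}$$

A *period* is a maximal run of steps with the same $t^-$.

**Definition 2.1** (Consensus time). *The divergence scale at step $t$ and the consensus time at level $u$ are*

$$\rho_t^2=\sigma_0^2\sum_{i=t^-}^{t-1}\eta_i^2,\qquad \mathcal T(u)=\sum_{t<T:\ \rho_t\le u}\eta_t .$$

For a deterministic schedule, $\mathbb E\|\xi^m_t\|^2=\rho_t^2$. This is Lemma 3.1 of Tang et al., with the exact factor $(M-1)/M$ in place of their $(M+1)/M$.

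**Schedules.** Our upper bounds concern deterministic schedules as above. In the lower bounds, *every schedule* means that the synchronization times may depend arbitrarily on the run. It also allows the overlapped averaging in Algorithm 2 of Tang et al., for which (2) holds with $t^-$ the last averaged index strictly below $t$.

## 3. Analysis of the Loss Balance

### 3.1. What Synchronization Guarantees

We follow the average of the replicas' losses. The common update is a descent direction for this quantity even when the replicas are far apart. Let $u_t=\frac1M\sum_m\nabla F(\theta_t^m)$.

**Lemma 3.1** (Descent despite divergence). *For every deterministic schedule,*

$$\mathbb EF(\bar\theta_T)-F(\theta_0)\le L\tilde\sigma^2\sum_{t<T}\eta_t^2-\frac12\sum_{t<T}\eta_t\,\mathbb E\|u_t\|^2,\tag{3}$$

$$\mathbb E\|u_t\|^2\ge\tfrac12\mathbb E\|\nabla F(\bar\theta_t)\|^2-L^2\rho_t^2.\tag{4}$$

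**Theorem 3.2** (Upper bound). *If $\|\nabla F\|\ge G$ everywhere, then every deterministic schedule satisfies*

$$\mathbb EF(\bar\theta_T)-F(\theta_0)\le L\tilde\sigma^2\sum_{t<T}\eta_t^2-\frac{G^2}{8}\,\mathcal T\Big(\frac G{2L}\Big).$$

**Remark.** This bound looks wasteful in two ways. The GA errors are not divided by $M$, and steps with $\rho_t>G/(2L)$ earn nothing. We show next that neither loss can be avoided.

### 3.2. A Landscape That Carries the Model Uphill

Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}s)=1$ for $s>0$. Let $\gamma$ be a small absolute constant. Given $r>0$ and $J\in\{1,2,\dots,\infty\}$, set

$$A=\gamma Lr,\qquad s_j=2^jr^2,\qquad\lambda_j=\frac{s_j}{128\,r},$$

$$W(x,s)=A\sum_{j=0}^J\chi\Big(\frac s{s_j}\Big)\frac{\lambda_j}{2\pi}\sin\frac{2\pi(x-s/r)}{\lambda_j},\tag{5}$$

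$$F(x,y)=\varphi(x)+\frac L4\|y\|^2-W(x,\|y\|^2).\tag{6}$$

We use two profiles. The *slope* is $\varphi(x)=Ax/4$. The *bowl* is $\varphi(x)=\mu x^2$, with $\kappa\ge32$.

**Lemma 3.3** (Benign landscape). *For both profiles, $F$ is $L$-smooth and*

$$\varphi(x)+\tfrac L8\|y\|^2\le F(x,y)\le\varphi(x)+\tfrac L2\|y\|^2.$$

*For the slope, $\|\nabla F\|\ge A/4$ everywhere. For the bowl, $F$ is $\mu$-PL with unique minimizer $0$.*

**Remark.** In high dimension, $\|y_t^m\|^2$ is close to $\rho_t^2$ on every worker, so the divergence acts as a clock. The function $W$ is a wave in $x$ that travels as the clock advances, and it takes the model along. A synchronization sets the clock back without moving the average of $x$, so the next period carries the model further. The dyadic sum makes one wave work for periods of all lengths.

**Theorem 3.4** (Matching lower bound). *Let $G^2\ge L\bar\eta\sigma^2/4$, let $\delta\in(0,1)$, and let*

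$$d\ge\frac{C}{\bar\eta L}\log\frac{2MT}{\delta}.\tag{7}$$

*There is an $L$-smooth $F$, depending only on $L$, $G$ and $d$, with $\|\nabla F\|\ge G$ everywhere and the following property. From $\theta_0=0$, with probability at least $1-\delta$, every schedule satisfies*

$$F(\bar\theta_T)-F(\theta_0)\ge cL\sigma^2\sum_{t<T}\eta_t^2-8G^2\,\mathcal T\Big(\frac{CG}L\Big).$$

**Corollary 3.5** (Critical slope). *Let the step size be constant, with $\tau\ge C$ and $\sigma_g\le\sigma$. Let $T$ be a multiple of $H$, and set $G_*^2=L\eta\sigma^2\sqrt\tau$.*

*(a) If $\|\nabla F\|\ge5G_*$ everywhere, then period $H$ gives $\mathbb EF(\bar\theta_T)-F(\theta_0)\le-L\eta^2\sigma^2T$.*

*(b) Under (7), there is an $F$ with $\|\nabla F\|\ge cG_*$ everywhere on which, with probability at least $1-\delta$, every schedule with at most $2T/H$ periods gives $F(\bar\theta_T)-F(\theta_0)\ge cL\eta^2\sigma^2T$.*

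**Remark.** One synchronization provides consensus time of order $G^2/(L^2\eta\sigma^2)$, which removes loss of order $G^4/(L^2\eta\sigma^2)$. One period adds loss of order $L\eta^2\sigma^2H$. The two are equal at $G=G_*$, and this is the source of the square root.

## 4. The Error Floor of Periodic Synchronization

In this section the step size is a constant $\eta\le1/L$.

### 4.1. The Floor for Every Period

**Definition 4.1** (Error floor). *The worst-case error floor of `PAFT-Sync` with period $H$ is*

$$\mathfrak F=\sup_{\Delta>0}\ \limsup_{T\to\infty}\ \sup\ \mathbb E\big[F(\bar\theta_T)-F^*\big].$$

*The inner supremum runs over all dimensions, all $L$-smooth $\mu$-PL functions and starting points with $F(\theta_0)-F^*\le\Delta$, and all gradient estimators of variance at most $\sigma_g^2$.*

Thus $\mathfrak F$ is the smallest long-run error that a dimension-free guarantee can promise.

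**Theorem 4.2** (Tight error floor). *Let $M,H\ge2$, $\sigma_g\le\sigma$ and $\kappa\ge C$. Then, up to absolute constant factors,*

$$\mathfrak F\asymp\eta\sigma^2\cdot\begin{cases}\kappa\,(1/M+\tau),&\tau\le1,\\ \kappa\sqrt\tau,&1\le\tau\le\kappa^2,\\ \tau,&\tau\ge\kappa^2.\end{cases}$$

**Remark.** The divergence cost in the strongly convex analysis of Tang et al. is of order $L\eta^2\sigma^2H=\eta\sigma^2\tau$. Under the PL inequality, this order survives only when $\tau\gtrsim\kappa^2$. The usual nonconvex bound $\eta\sigma^2\kappa(1/M+\tau)$ is tight only when $\tau\lesssim1$. Once $\tau\ge1$, adding workers changes the floor by at most a constant factor.

### 4.2. Comparison with Other Schedules

**Theorem 4.3** (Climbing from the minimizer). *Let $C\le\tau\le\kappa^2/C$, assume (7), and set $T_0=H\lceil\kappa/\sqrt\tau\rceil$. There are $L$-smooth $\mu$-PL functions $F$ and $F'$, with minimum $0$ attained only at $\theta_0=0$, for which the following hold with probability at least $1-\delta$.*

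*(a) Training on $F$ with period $H$ gives $F(\bar\theta_t)\ge c\kappa\eta\sigma^2\sqrt\tau$ for all $T_0\le t\le T$.*

*(b) Training on $F$ with synchronization at every step, or with none, gives $F(\bar\theta_t)\le11\eta\sigma^2/M$ for all $16H+C\log(\kappa M)/(\eta\mu)\le t\le T$.*

*(c) If $T\ge T_0$, training on $F'$ gives $\max_{t\le T}F'(\bar\theta_t)\ge c\kappa\eta\sigma^2\sqrt\tau$ under every schedule with at most $2T/H$ periods.*

**Remark.** By (a) and (b), the loss on a fixed problem need not be monotone in $H$. By (c), redistributing the same number of synchronizations cannot prevent the climb in the worst case. Part (b) concerns the averaged model only. Without synchronization the individual replicas still diverge.

## 5. Related Works

**Corrupted Aggregation.** The fault model, the algorithm and the random-walk description (2) are due to Tang et al. (2026). Zhang & Mou (2025) analyze a related noisy-channel scheme with occasional exact synchronization, including on nonconvex losses. They require the step sizes within a period to sum to at most $1/(2L)$, which corresponds to $\tau\le1/2$. Philippenko & Dieuleveut (2021) relate perturbed worker models to randomized smoothing.

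**Local SGD.** In local SGD each worker follows its own gradient, so the divergence depends on the objective. In (2) it does not, and results do not transfer directly between the two models. Haddadpour et al. (2019) give PL upper bounds for local SGD. Woodworth et al. (2020) and Glasgow et al. (2022) prove convex lower bounds from a bias that averaging does not remove. Zhang et al. (2016) show that one-shot averaging can fail without convexity. Gu et al. (2023) show that repeated averaging strengthens a slow drift along a manifold of minimizers. The average of the workers' losses, which we use in Lemma 3.1, appears as a potential in Yuan & Ma (2020).

**Ratchets.** Transport against a load by a modulated or travelling potential is the principle of Brownian motors (Reimann, 2002) and is related to Parrondo's paradox (Harmer & Abbott, 1999). We borrow this idea. In our construction the objective is fixed, and the modulation comes from the growth and removal of divergence.

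## 6. Limitations

**Optimizer and Fault Scope.** We treat plain SGD, isotropic Gaussian errors and reliable synchronization. Momentum and Adam are not covered, and the floor is not determined when $\sigma_g\gg\sigma$.

**Meaning of the Floor.** The floor concerns long runs at a fixed step size. We do not claim a faster rate when the step size is tuned to the horizon. The lower bounds let the dimension grow with the horizon, and their constants are far from optimized. They limit what can be proved from smoothness and the PL inequality, and do not predict the behavior of a particular network.

## 7. Conclusion

We determined the worst-case error floor of periodically synchronized SGD on ill-conditioned PL losses when Gaussian GA errors are the dominant noise. For $1\le\eta LH\le\kappa^2$ it grows as $\sqrt H$. The exponent comes from a balance between the loss that any step can add and the loss removed just after each synchronization. A stronger guarantee for `PAFT` therefore needs further assumptions on the loss or a change to the update rule.

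# Appendix

## A. Proof

Constants hidden in $O(\cdot)$ depend only on the fixed cutoff functions, and not on $\gamma$. We fix $\gamma\le1/160$ small enough for the finitely many estimates that need it. The constants $c$ and $C$ may depend on this choice.

### A.1. Upper Bounds

**Proof of Lemma 3.1.** Let $\Phi_t=\frac1M\sum_mF(\theta_t^m)$. Apply smoothness to each update (1), average over $m$, and use $\eta_tL\le1$:

$$\begin{aligned}\mathbb E\Phi_{t+1/2}&\le\mathbb E\Phi_t-\eta_t\mathbb E\|u_t\|^2+\frac{L\eta_t^2}2\big(\mathbb E\|u_t\|^2+\tilde\sigma^2\big)\\&\le\mathbb E\Phi_t-\frac{\eta_t}2\mathbb E\|u_t\|^2+\frac{L\eta_t^2\tilde\sigma^2}2.\end{aligned}\tag{8}$$

For any points $\theta^m$, expand $F$ around their mean. The linear terms cancel, so

$$\Big|F(\bar\theta)-\frac1M\sum_mF(\theta^m)\Big|\le\frac L{2M}\sum_m\|\theta^m-\bar\theta\|^2.\tag{9}$$

Averaging at the end of a period, or at time $T$, therefore raises $\mathbb E\Phi$ by at most $\frac L2\sigma^2\sum\eta_t^2$, where the sum runs over that period. Adding these costs to (8) gives (3). Inequality (4) follows from $\|\nabla F(\bar\theta_t)-u_t\|^2\le\frac{L^2}M\sum_m\|\xi_t^m\|^2$. ∎

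**Proof of Theorem 3.2.** When $\rho_t\le G/(2L)$, (4) gives $\mathbb E\|u_t\|^2\ge G^2/4$. Insert this in (3) and use $\mathbb E\|u_t\|^2\ge0$ at the other steps. ∎

**Proof of the upper bound in Theorem 4.2.** Let $D_t=\mathbb EF(\bar\theta_t)-F^*$. For $\tau\le1$ we use the usual argument. Apply smoothness to the recursion for $\bar\theta_t$ in (2). The identity $-2\langle a,u\rangle=\|a-u\|^2-\|a\|^2-\|u\|^2$, the PL inequality and $\sigma_g\le\sigma$ give

$$D_{t+1}\le(1-\eta\mu)D_t+\tfrac12\eta L^2\rho_t^2+L\eta^2\sigma^2/M.$$

Since $\rho_t^2\le\eta^2\sigma^2H$, we get $\mathfrak F\le\eta\sigma^2\kappa(1/M+\tau/2)$.

For $\tau\ge1$, let $h=\lfloor\sqrt{H/(\eta L)}\rfloor$, so that $1\le h\le H$. By (4), the PL inequality and (9),

$$\mathbb E\|u_t\|^2\ge\mu(\mathbb E\Phi_t-F^*)-2L^2\rho_t^2.$$

Use this in (8) for the first $h$ steps of a period, and use $\mathbb E\|u_t\|^2\ge0$ for the rest. The divergence terms total at most $L^2\eta^3\sigma^2h^2\le\eta\sigma^2\tau$. The noise terms and the final averaging total at most $\eta\tilde\sigma^2\tau$. Hence

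$$D_{(k+1)H}\le(1-\eta\mu/2)^hD_{kH}+2\eta\tilde\sigma^2\tau.$$

Inside the period, (8) and (9) give $D_t\le D_{kH}+\eta\tilde\sigma^2\tau$. We have $(1-(1-a)^h)^{-1}\le1+1/(ah)$ for $0<a<1$, and $\eta\mu h/2\ge\sqrt\tau/(4\kappa)$. Therefore

$$\mathfrak F\le\eta\tilde\sigma^2(3\tau+8\kappa\sqrt\tau).$$

In both cases the contribution of $\Delta$ vanishes uniformly in $F$ and $d$. ∎

### A.2. The Landscape

**Proof of Lemma 3.3.** The $j$-th term of (5) equals $\gamma Ls_j\,w(xr/s_j,\,s/s_j)$, where

$$w(a,b)=\chi(b)\,\frac{\sin(256\pi(a-b))}{256\pi}.$$

The function $w$ has bounded derivatives. At any $s$ at most two terms contribute, and they have $s/2<s_j<2s$ and $s_j\ge r^2$. Hence $W=0$ for $s\le r^2/2$, we have $|W_x|\le A$, and

$$|W|/s,\quad|W_s|,\quad|W_{xx}|,\quad\sqrt s\,|W_{xs}|,\quad s|W_{ss}|\quad\text{are all }O(\gamma L).\tag{10}$$

The Hessian of $W(x,\|y\|^2)$ has blocks $W_{xx}$, $2W_{xs}y$ and $2W_sI+4W_{ss}yy^\top$, so its norm is $O(\gamma L)$. This gives $L$-smoothness. The bound on $|W|$ gives the two-sided estimate of $F$. Also $\nabla_yF=(L/2-2W_s)y$, so $\|\nabla_yF\|\ge L\|y\|/4$.

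For the slope, $\partial_xF=A/4$ when $\|y\|^2\le r^2/2$. Otherwise $\|\nabla_yF\|\ge Lr/(4\sqrt2)\ge A/4$.

For the bowl, note that $W_x^2\le2\gamma^2L^2\|y\|^2$. Using $\kappa\ge32$,

$$\|\nabla F\|^2\ge2\mu^2x^2-W_x^2+\tfrac{L^2}{16}\|y\|^2\ge2\mu^2x^2+\tfrac{L^2}{32}\|y\|^2\ge2\mu F.\qquad∎$$

### A.3. Divergence as a Clock

In Sections A.3–A.6, $F$ is given by (5) and (6), gradients are exact, $\theta_0=0$, and

$$A^2\ge4L\bar\eta\sigma^2.\tag{11}$$

Subscripts $x$ and $y$ on a vector denote its components. Define $\zeta_0=0$ and $\zeta_{t+1}=(1-\eta_tL/2)\zeta_t-\eta_t\bar\epsilon_{t,y}$. By induction, $\mathbb E\|\zeta_t\|^2\le2\bar\eta\sigma^2/(LM)$. Let $\mathcal E$ be the event on which the following hold.

- **(E1)** For all $m$ and $0\le a<b\le T$, put $\xi=\sum_{i=a}^{b-1}\eta_i(\epsilon^m_i-\bar\epsilon_i)$ and $\rho^2=\sigma_0^2\sum_{i=a}^{b-1}\eta_i^2$. Then $|\xi_x|\le\gamma\rho$ and $\big|\|\xi_y\|-\rho\big|\le\gamma\rho$.
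- **(E2)** $|\bar\epsilon_{t,x}|\le A/8$ for all $t<T$.
- **(E3)** $\|\zeta_t\|^2\le8\bar\eta\sigma^2/(LM)$ for all $t\le T$. By (11), this implies $\|\zeta_t\|\le\gamma r$.

All these vectors are centered isotropic Gaussians. A standard Gaussian $g\in\mathbb R^n$ satisfies $\mathbb P(|g_1|>v)\le2e^{-v^2/2}$ and $\mathbb P(|\|g\|-\sqrt n|>v)\le2e^{-cv^2}$ (Vershynin, 2018, Theorem 3.1.1). By (11) and $\bar\eta L\le1$, each of the $O(MT^2)$ conditions fails with probability at most $Ce^{-c\bar\eta Ld}$. So (7) gives $\mathbb P(\mathcal E)\ge1-\delta/2$. The event does not depend on the schedule, and from now on we argue pathwise on $\mathcal E$.

After a long period, $\bar y_t$ needs time to become small again. To track this, let $\omega_t=\eta_tL/4$, $q_0=0$ and

$$q_{t+1}=(1-\omega_t)q_t+\rho_t^2\,\mathbf 1\{t\text{ is the last step of its period}\}.\tag{12}$$

Call step $t$ *locked* if $\rho_t^2\ge2r^2$ and $q_t\le r^2$. Within a period, $\rho_t$ increases and $q_t$ does not. The unlocked steps therefore form an initial segment of each period.

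**Lemma A.1** (Clock). *Let $e_t=\bar y_t-\zeta_t$. Then $\|e_t\|^2=O(\gamma^2)(r^2+\rho_t^2+q_t)$. At a locked step, $\|y_t^m\|^2=(1+O(\gamma))\rho_t^2$ for every $m$.*

**Proof.** By (2) and (6),

$$e_{t+1}=(1-2\omega_t)e_t+\frac{2\eta_t}M\sum_mW_s(x_t^m,\|y_t^m\|^2)\,y_t^m.$$

We have $\|y^m_t\|\le\|e_t\|+r+2\rho_t$ by (E1) and (E3), and $|W_s|=O(\gamma L)$. For small $\gamma$ this gives

$$\|e_{t+1}\|\le(1-\omega_t)\|e_t\|+\omega_tO(\gamma)(r+\rho_t).$$

By convexity of the square, there is an absolute constant $K$ with

$$\|e_{t+1}\|^2\le(1-\omega_t)\|e_t\|^2+\omega_tK\gamma^2(r^2+\rho_t^2).$$

Suppose $\|e_t\|^2\le K\gamma^2(r^2+\rho_t^2+q_t)$. Then $\|e_{t+1}\|^2\le K\gamma^2(r^2+\rho_t^2+(1-\omega_t)q_t)$. Moreover,

$$\rho_t^2+(1-\omega_t)q_t\le\rho_{t+1}^2+q_{t+1}.$$

This holds inside a period because $\rho_t$ increases, and at the end of a period by (12). The first claim follows by induction.

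At a locked step it gives $\|\bar y_t\|\le\|e_t\|+\gamma r=O(\gamma)\rho_t$. Together with (E1), this proves the second claim. ∎

### A.4. Transport by the Wave

Let $X=\infty$ for the slope, and $X=A/(8\mu)=\gamma\kappa r/8$ for the bowl. In both cases $\varphi'(z)\le A/4$ for $z\le X$.

**Lemma A.2** (Transport). *Let the steps $a,\dots,b-1$ lie in one period, with $s_J\ge2\rho_{b-1}^2$. Let $P=\frac{\sigma_0^2}r\sum_{t=a}^{b-1}\eta_t^2$ and $\beta\le\bar x_a$. If $\beta+P\le X$, or if $\bar x_t\le X$ for all $a\le t<b$, then*

$$\bar x_b\ge\beta+P-\frac{\rho_{b-1}^2}{32r}-2A\sum_{a\le t<b,\ t\text{ unlocked}}\eta_t.$$

**Proof.** We have $\bar x_{t+1}=\Psi_t(\bar x_t)$, where

$$\Psi_t(z)=z-\frac{\eta_t}M\sum_m\partial_xF(z+\xi^m_{t,x},\,y_t^m)-\eta_t\bar\epsilon_{t,x}.\tag{13}$$

The map $\Psi_t$ is nondecreasing because $\eta_tL\le1$. Since $\varphi'$ is affine and $\sum_m\xi_t^m=0$, condition (E2) gives, for $z\le X$,

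$$\Psi_t(z)\ge z+\eta_t\Big(\frac1M\sum_mW_x(z+\xi_{t,x}^m,\|y_t^m\|^2)-\frac{3A}8\Big).\tag{14}$$

Let $p_t=\sigma_0^2\eta_t^2/r$. By (11), $p_t\le\eta_t\gamma A/4\le\eta_tA/8$. Since $|W_x|\le A$, every step satisfies

$$\Psi_t(z)\ge z+p_t-2A\eta_t\qquad(z\le X).\tag{15}$$

Now suppose that step $t$ is locked. Let $\lambda$ be the largest $\lambda_j$, $j\ge0$, with $s_j\le4\rho_{b-1}^2$. Then $\lambda\le\rho_{b-1}^2/(32r)$. Take $z\le X$ with $z-\rho_t^2/r\in\lambda\mathbb Z$. Fix $m$ and put $s=\|y_t^m\|^2$.

By Lemma A.1, $s\in[\rho_t^2/2,\,2\rho_t^2]\subset[r^2,s_J]$, so the weights $\chi(s/s_j)$ in (5) sum to one. An index with nonzero weight has $\rho_t^2/4\le s_j\le4\rho_t^2$. Hence $\lambda$ is an integer multiple of $\lambda_j$, and $\lambda_j\ge\rho_t^2/(512r)$. The distance from $z+\xi^m_{t,x}-s/r$ to $\lambda_j\mathbb Z$ is therefore at most

$$|\xi_{t,x}^m|+\frac{|s-\rho_t^2|}r=O(\gamma)\frac{\rho_t^2}r=O(\gamma)\lambda_j.$$

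For small $\gamma$, every cosine with nonzero weight in $W_x$ is at least $3/4$, so $W_x\ge3A/4$. By (14),

$$\Psi_t(z)\ge z+p_t.\tag{16}$$

Define a barrier as follows. Start from $\beta_a=\beta$. At unlocked steps, set $\beta_{t+1}=\beta_t+p_t-2A\eta_t$. At the first locked step, if there is one, lower $\beta_t$ by less than $\lambda$ so that $\beta_t-\rho_t^2/r\in\lambda\mathbb Z$. From then on, set $\beta_{t+1}=\beta_t+p_t$. This preserves the lattice condition, because $\rho_{t+1}^2-\rho_t^2=rp_t$ inside a period.

Suppose $\beta_t\le\bar x_t$. Since also $\beta_t\le\beta+P$, either hypothesis gives $\beta_t\le X$. Monotonicity, together with (15) or (16), then gives $\bar x_{t+1}\ge\Psi_t(\beta_t)\ge\beta_{t+1}$. By induction $\bar x_b\ge\beta_b$, which proves the claim. ∎

### A.5. Lower Bounds for Every Schedule

**Proof of Theorem 3.4.** Take the slope with $A=4G$, $r=4G/(\gamma L)$ and $J=\infty$. Then (11) holds.

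Let $S=\sigma_0^2\sum_{t<T}\eta_t^2$. The values of $\rho_t^2$ at the last steps of distinct periods involve disjoint sets of step sizes, so they sum to at most $S$. Summing (12) gives $\sum_{t<T}\omega_tq_t\le S$. The steps with $q_t>r^2$ therefore have total step size at most $4S/(Lr^2)$.

Apply Lemma A.2 to each period with $\beta=\bar x_a$, and add:

$$\bar x_T\ge\frac Sr\Big(1-\frac1{32}-8\gamma\Big)-2A\,\mathcal T(\sqrt2r)\ge\frac S{2r}-2A\,\mathcal T(\sqrt2r).\tag{17}$$

By Lemma 3.3, $F(\bar\theta_T)-F(0)\ge G\bar x_T$. The theorem follows from $G/r=\gamma L/4$ and $\sigma_0^2\ge\sigma^2/2$. ∎

**Proof of Corollary 3.5.** (a) Apply Theorem 3.2 with $G=5G_*$. Each period contributes at least $\min\{\eta H,\ G^2/(4L^2\eta\sigma^2)\}$ to $\mathcal T(G/(2L))$. Since $\tilde\sigma^2\le3\sigma^2/2$, the change per period is at most

$$\eta\sigma^2\tau\Big(\frac32-\min\Big\{\frac{25\sqrt\tau}8,\frac{625}{32}\Big\}\Big)\le-L\eta^2\sigma^2H.$$

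(b) Take the slope with $J=\infty$, and choose

$$r^2=\eta\sigma^2\sqrt\tau/L,\qquad\text{so that}\qquad\eta^2\sigma^2H=r^2\sqrt\tau.\tag{18}$$

Then $A=\gamma G_*$, and (11) holds for $\tau\ge\tau_0:=16/\gamma^4$. In one period, the steps with $\rho_t^2\le2r^2$ have total step size at most

$$\eta\Big(1+\frac{2r^2}{\eta^2\sigma_0^2}\Big)\le\frac{5\sqrt\tau}L.\tag{19}$$

With at most $2T/H$ periods, (17) gives

$$\bar x_T\ge\Big(\frac14-20\gamma\Big)\frac{r\sqrt\tau\,T}H\ge\frac{r\sqrt\tau\,T}{8H}.\tag{20}$$

Hence $F(\bar\theta_T)-F(0)\ge A\bar x_T/4\ge\gamma L\eta^2\sigma^2T/32$. ∎

### A.6. Climbing on the Bowl

For period $H$ and $\tau\ge\tau_0$, we have $(1-\eta L/4)^H\le1/2$. So (12) gives

$$q_{kH+i}\le2\sigma_0^2\eta^2H\,(1-\eta L/4)^i\qquad(0\le i<H).\tag{21}$$

**Proof of Theorem 4.3.** It suffices to assume $\tau_0\le\tau\le(\gamma\kappa/32)^2$. Take the bowl with $r$ as in (18). For $F$, let $J$ be the least index with $s_J\ge2\sigma_0^2\eta^2H$. Then $J\ge1$ and $s_J<4\sigma_0^2\eta^2H$. For $F'$, let $J=\infty$. Note that

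$$\mu X^2=\gamma^2\kappa\eta\sigma^2\sqrt\tau/64.$$

(a) For a full period, $P=\sigma_0^2\eta^2H/r$ lies in $[r\sqrt\tau/2,\ r\sqrt\tau]$, so $P\le X/4$. The deductions in Lemma A.2 are bounded as follows.

- The rounding term is at most $P/32$.
- By (19), the steps with $\rho_t^2<2r^2$ cost at most $10\gamma r\sqrt\tau\le20\gamma P$.
- By (21), $\sum\omega_tq_t\le2Pr$ over a period. The steps with $q_t>r^2$ thus have total step size at most $8P/(Lr)$, and cost at most $16\gamma P$.

The total is at most $P/2$. With $\beta=\min\{\bar x_{kH},X/2\}$, the lemma gives $\bar x_{(k+1)H}\ge\beta+P/2$. Applied to initial segments of the period, it gives $\bar x_t\ge\beta-P/2$ throughout the period.

By induction, $\bar x_{kH}\ge\min\{kP/2,\,X/2\}$. Since $X/P\le\kappa/\sqrt\tau$, we get $\bar x_t\ge X/4$ for $T_0\le t\le T$. Hence $F(\bar\theta_t)\ge\mu X^2/16$.

(b) Define $\zeta'_0=0$ and $\zeta'_{t+1}=(1-2\eta\mu)\zeta'_t-\eta\bar\epsilon_{t,x}$. This is a centered Gaussian with variance at most $\eta\sigma^2/(2\mu Md)$. By (7), with probability at least $1-\delta/2$ we have $\mu\zeta_t'^2\le\eta\sigma^2/M$ for all $t\le T$. Work on this event as well.

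Let $e'_t=\bar x_t-\zeta_t'$. Lemma 3.3 and (E3) give

$$F(\bar\theta_t)\le10\eta\sigma^2/M+2\mu e_t'^2+L\|e_t\|^2.\tag{22}$$

Suppose the workers synchronize at every step. If $e_t=0$, every replica has $\|y_t^m\|=\|\zeta_t\|\le\gamma r$, where $W$ vanishes identically. By induction $e_t$ and $e'_t$ stay zero, and (22) gives the claim.

Suppose they never synchronize, so that $q_t=0$ for $t<T$. We have $|e'_{t+1}|\le(1-2\eta\mu)|e'_t|+\eta A$, so $|e'_t|\le A/(2\mu)$. By this and Lemma A.1, the last two terms of (22) total at most $C\kappa^2\eta\sigma^2$ at time $16H$. All steps from that time on are locked, and

$$\|y_t^m\|^2\ge\rho_t^2/2\ge8\sigma_0^2\eta^2H>2s_J.$$

The wave vanishes in this region. So $e_t$ and $e'_t$ are each multiplied by a factor of at most $1-2\eta\mu$ per step, and the claim follows from (22).

(c) If $\bar x_t\le X$ for all $t<T$, then Lemma A.2 applies to every period, so (17) and (20) hold. For $T\ge T_0$ they give $\bar x_T\ge\kappa r/8\ge X$. In either case some $t\le T$ has $\bar x_t\ge X$, and then $F'(\bar\theta_t)\ge\mu X^2$. ∎

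### A.7. The Lower Bound on the Floor

**Proof of the lower bound in Theorem 4.2.** Every loss used below has minimum $0$, and its initial gap does not depend on $d$ or $T$. It therefore suffices to bound the loss on an event of probability at least $1/2$, with $d$ chosen after $T$. Since $\gamma$ and $\tau_0$ are absolute constants, the three ranges below give the three stated orders.

**Intermediate periods: $\tau_0\le\tau\le(\gamma\kappa/32)^2$.** The bound was established in the proof of Theorem 4.3(a).

**Long periods: $\tau\ge(\gamma\kappa/32)^2$.** Take the bowl with $J=\infty$. Let $n=\lceil H/2\rceil$, and choose

$$r^2=\frac{4n\sigma_0^2\eta^2}{3\gamma\kappa},\qquad\text{so that}\qquad\frac{n\sigma_0^2\eta^2}r=6X.$$

Then $A^2\ge\gamma L\eta\sigma^2\tau/(3\kappa)$. For $\kappa\ge C$, both (11) and $\tau\ge\tau_0$ hold. In the last $n$ steps of any period,

$$\rho_t^2\ge\tfrac12n\sigma_0^2\eta^2=\tfrac38\gamma\kappa r^2,\qquad q_t\le3\gamma\kappa r^2e^{-\tau/12},$$

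where the second bound comes from (21). For $\kappa\ge C$, these steps are all locked.

Next, $\bar x_{t+1}\ge(1-2\eta\mu)\bar x_t-9\eta A/8$, so $\bar x_t\ge-9A/(16\mu)\ge-5X$ for all $t$. Apply Lemma A.2 to the last $n$ steps of a period, with $\beta=-5X$ and $P=6X$. Since $\rho_t^2\le12Xr$, we obtain $\bar x_T\ge X-12X/32\ge X/2$ whenever $T$ is a positive multiple of $H$. Thus

$$F(\bar\theta_T)\ge\mu X^2/4\ge c\,\eta\sigma^2\tau.$$

**Short periods: $\tau\le\tau_0$.** Here a stationary wave suffices. Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Use (6) with the bowl, $A=\gamma Lr$, and

$$W(x,s)=Ar\,\psi(s/r^2)\sin(x/r),\qquad r^2=\frac{\eta\sigma^2}{54L}\Big(\frac1M+\tau\Big).$$

This $W$ vanishes for $s\le r^2/2$ and satisfies $|W_x|\le A$ and (10). The proof of Lemma 3.3 therefore applies to it.

Fix an absolute constant $\alpha>0$ with $56\alpha\le\gamma$ and $28\alpha(1+2\tau_0)\le1$. Assume $\kappa\ge1/\alpha$, and start from $\theta_0=(x_0,0)$ with $x_0=2\pi r\lfloor\alpha\kappa\rfloor$.

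Define $\zeta_t$ and $e_t$ as before. The $y$-gradient of the wave now has norm $O(\gamma Lr)$ everywhere. Hence $\|e_{t+1}\|\le(1-\eta L/2)\|e_t\|+O(\gamma\eta Lr)$, and $\|e_t\|\le r$ for all $t$.

Call step $t$ *active* if $t\ge1/(\eta L)$ and $t$ is among the last $\lceil H/2\rceil$ steps of its period. The vector $y_t^m-e_t=\zeta_t+\xi^m_{t,y}$ is a sum of two independent centered isotropic Gaussians. At an active step its mean square is at least

$$\Big(1-\frac1d\Big)\Big(\frac{\eta\sigma^2(1-e^{-\eta Lt})}{LM}+\frac{\eta^2\sigma^2H}6\Big)\ge9\Big(1-\frac1d\Big)r^2.$$

By the Gaussian tail bounds of Section A.3, for $d$ large enough the following hold with probability at least $1/2$, for all $m$ and $t<T$:

- $|\xi^m_{t,x}|\le r/2$ and $|\bar\epsilon_{t,x}|\le\alpha Lr$;
- if $t$ is active, then $\|y_t^m-e_t\|\ge2r$, and hence $\|y_t^m\|\ge r$.

Let $\nu=14\alpha Lr$, so that $2\mu x_0+|\bar\epsilon_{t,x}|\le\nu\le A/4$. For $z\in[x_0-r/2,\,x_0]$ we have $\cos((z+\xi^m_{t,x})/r)\ge\cos1\ge1/2$. For such $z$, the map (13) satisfies $\Psi_t(z)\ge z-\eta\nu$ at every step, and $\Psi_t(z)\ge z+\eta\nu$ at active steps.

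Let $\beta_0=x_0$ and $\beta_{t+1}=\min\{x_0,\ \beta_t\pm\eta\nu\}$, with the plus sign exactly at active steps. In each period that starts at or after time $1/(\eta L)$, the downward moves are followed by at least as many upward moves. Therefore

$$\beta_t\ge x_0-\eta\nu\Big(\frac1{\eta L}+2H\Big)=x_0-14\alpha r(1+2\tau)\ge x_0-\frac r2.$$

Monotonicity of $\Psi_t$ gives $\bar x_t\ge\beta_t$ by induction. So $\bar x_T\ge\alpha\kappa r$, and

$$F(\bar\theta_T)\ge\mu\alpha^2\kappa^2r^2=\frac{\alpha^2}{54}\,\eta\sigma^2\kappa\Big(\frac1M+\tau\Big).\qquad∎$$
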